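# The worst-case duality gap of convex relaxations for sphere-valued total variation: A random retraction approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case quality of the polynomial dual relaxations of Kenis, Laude and Patrinos for denoising and inpainting sphere-valued data with geodesic total variation. For multipliers of degree 1 or 2, the supremum over all weighted graphs of the ratio between the nonconvex and the relaxed optimum is exactly $\pi/2$, in every dimension. For data in a cap of radius $\rho\le\pi/2$ it is exactly $\rho/\sin\rho$. Thus no graph is worse than a single edge. The bound $\pi/2$ is achieved by an explicit rounding scheme, built from a random retraction of a sphere onto its equator that preserves every geodesic distance in expectation. The usual rounding, which normalizes the first moments, has no constant-factor guarantee: at degree 1 its worst-case loss has order $\sqrt{\log(1/\varepsilon)}$, where $\varepsilon$ is the smallest norm of a first moment. Degree 3 is the first degree that improves on $\pi/2$, and no degree improves on $12/11$.

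## 1 Introduction

### 1.1 Motivation

Let $\mathcal S^m\subset\mathbb R^{m+1}$, $m\ge1$, be the unit sphere with geodesic distance $d$. Given a finite directed graph $(\mathcal V,\mathcal E)$, data $T_u\in\mathcal S^m$ and weights $\lambda_u,w_e\ge0$, we consider

$$
P=\min_{x\in(\mathcal S^m)^{\mathcal V}}\Big\{F(x)\equiv\sum_{u\in\mathcal V}\frac{\lambda_u}{2}\|x_u-T_u\|^2+\sum_{e=(u,v)\in\mathcal E}w_e\,d(x_u,x_v)\Big\}.\tag{P}
$$

This is *total variation* (TV) denoising of a sphere-valued signal. Setting $\lambda_u=0$ at missing pixels gives inpainting.

Kenis, Laude and Patrinos [1] bound $P$ from below by convex programs with values $D_1\le D_2\le\dots$, whose dual variables are Lipschitz polynomials of degree $n$. These values converge to the value $D_\infty$ of the *local marginal polytope relaxation*. On a tree $D_\infty=P$. For graphs with loops, such as pixel grids, [1] gives no a priori bound on $P/D_n$. Nevertheless, its imaging experiments, all of which concern (P), show small gaps at low degree.

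There are two sources of error. First, polynomials underestimate distances: at degree 1 an arc is replaced by its chord, which costs up to a factor $\pi/2$. Second, transport plans chosen edge by edge need not fit together around a loop. Both effects are exhibited in [1], separately. This suggests the following question.

> *Can a graph with loops be worse for the relaxation of (P) than two antipodal pixels, and can a relaxed solution be rounded with a matching guarantee?*

We show that at degrees 1 and 2 loops add nothing to the worst case. A matching rounding scheme exists, but the one used in [1] must be changed to obtain it.

### 1.2 Related work

**Sphere-valued regularization.** Convex liftings for circle- and manifold-valued TV were developed in [2, 3], and [2] shows that the discretized cyclic problem is NP-hard. Beinert and Bresch [4] relax the sphere to the ball for a coordinatewise TV. They prove tightness for $\mathcal S^0$ by thresholding, and identify the lack of a higher-dimensional analogue of thresholding as the obstacle to going further. Our retraction plays this role for geodesic couplings.

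**Metric labeling.** After discretization, (P) is a metric labeling problem [5]. The rounding bound $2\max d/\min d$, see [6], diverges as the labels are refined. On the circle, cutting at a random point, an idea of Karp [7], gives the factor 2. For inpainting, also known as 0-extension, Lee and Naor [8] obtain constants that depend on the dimension. For general label metrics the ratio is unbounded, even for 0-extension [9]. To our knowledge, no factor below 2 was known for (P), even on the circle, and no dimension-free factor had been established.

**Random projections.** Projecting from a random center goes back to Federer and Fleming [10], and for sphere-valued maps to Hardt, Kinderlehrer and Lin [11]. These arguments lose a constant factor. Our contribution is a law for the center that loses nothing. The proof uses the random hyperplane formula, as in [12], and is related to Fáry's observation [13] that random orthogonal projections preserve angles on average. Creutz [14] embedded the hemisphere bounded by $\mathcal S^1$ isometrically into the Wasserstein space over $\mathcal S^1$. Such an embedding couples two points at a time, whereas rounding on a graph with loops must couple all points at once.

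### 1.3 Summary and contributions

In Section 2 we recall the hierarchy and define its worst-case ratio.

In Section 3 we determine this ratio at degrees 1 and 2, as a function of the spread of the data. The proof yields a $\pi/2$-approximation algorithm for (P), consisting of one second-order cone program and a pixelwise formula.

In Section 4 we analyze rounding by normalization at degree 1. We prove the guarantee $\frac\pi2\sqrt{1+\log(1/\varepsilon)}$ and show that its order is sharp on planar graphs of maximum degree 4.

In Section 5 we show that for $3\le n\le\infty$ the worst-case ratio lies between $12/11$ and $1.55<\pi/2$. We do not determine it exactly in this range.

### 1.4 Notation

We write $\mathcal B$ for the closed unit ball of $\mathbb R^{m+1}$ and $\mathcal P$ for the Borel probability measures on $\mathcal S^m$. The first moment of $\mu\in\mathcal P$ is $z(\mu)=\int y\,\mathrm d\mu(y)\in\mathcal B$. On the sphere, the data term of (P) equals the affine function

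$$f_u(z)=\lambda_u(1-\langle T_u,z\rangle),$$

which we use on all of $\mathcal B$. For $y\in\mathbb R^k$ let

$$\operatorname{Exp}(y)=\Big(\frac{\sin\|y\|}{\|y\|}\,y,\ \cos\|y\|\Big)\in\mathcal S^k.$$

The differential of this map has norm at most 1, so $d(\operatorname{Exp}y,\operatorname{Exp}y')\le\|y-y'\|$. The expressions $(\sin t)/t$, $t/\sin t$ and $t\cot t$ equal 1 at $t=0$.

## 2 The polynomial dual hierarchy

### 2.1 Dual vs. primal formulation

Let $\Lambda_\infty$ be the set of 1-Lipschitz functions on $(\mathcal S^m,d)$, and let $\Lambda_n$ be the subset of polynomials of degree at most $n$. With edge weights, the metric dual problem of [1, Section 3.3] is

$$
D_n=\sup_{\varphi_e\in w_e\Lambda_n}\ \sum_{u\in\mathcal V}\min_{x\in\mathcal S^m}\Big(f_u+\sum_{(u,v)\in\mathcal E}\varphi_{(u,v)}-\sum_{(v,u)\in\mathcal E}\varphi_{(v,u)}\Big)(x).
$$

Define

$$\mathrm{OT}_n(\mu,\nu)=\sup_{\varphi\in\Lambda_n}\int\varphi\,\mathrm d(\mu-\nu),$$

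so that $\mathrm{OT}_\infty$ is the optimal transport cost for $d$. Each inner minimum in $D_n$ can be taken over the weak\* compact convex set $\mathcal P$. Sion's minimax theorem then gives

$$
D_n=\min_{\mu\in\mathcal P^{\mathcal V}}\ \sum_{u}f_u(z(\mu_u))+\sum_{e=(u,v)}w_e\,\mathrm{OT}_n(\mu_u,\mu_v).\tag{2.1}
$$

In particular $D_1\le D_2\le\dots\le D_\infty\le P$. A linear function $\langle c,\cdot\rangle$ belongs to $\Lambda_1$ exactly when $\|c\|\le1$. Hence $\mathrm{OT}_1(\mu,\nu)=\|z(\mu)-z(\nu)\|$ and, as in [1, Section 3.4],

$$
D_1=\min_{z\in\mathcal B^{\mathcal V}}\Big\{F_1(z)\equiv\sum_uf_u(z_u)+\sum_{e=(u,v)}w_e\|z_u-z_v\|\Big\}.\tag{2.2}
$$

### 2.2 Worst-case ratio

**Definition 2.1.** Fix $m\ge1$ and $\rho\in(0,\pi]$. We denote by $\gamma_n(\rho)$ the least $\gamma$ such that $P\le\gamma D_n$ for all graphs, all weights and all data contained in a closed cap of geodesic radius $\rho$. For unrestricted data we write $\gamma_n=\gamma_n(\pi)$.

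For lower bounds we *pin* a set $U\subset\mathcal V$: we take $\lambda_u=\lambda$ on $U$ and $\lambda_u=0$ elsewhere, and let $\lambda\to\infty$. By compactness,

$$
P\to\min\Big\{\sum_ew_e\,d(x_u,x_v):\ x_u=T_u\text{ for }u\in U\Big\}.\tag{2.3}
$$

For every $\lambda$, (2.1) gives $D_n\le\sum_ew_e\mathrm{OT}_n(\mu_u,\mu_v)$ whenever $\mu_u=\delta_{T_u}$ on $U$.

## 3 Degrees 1 and 2

### 3.1 Exact ratio

Our main result is the following.

**Theorem 3.1.** *For every $m\ge1$,*

$$
\gamma_1(\rho)=\gamma_2(\rho)=\begin{cases}\rho/\sin\rho,&0<\rho\le\pi/2,\\ \pi/2,&\pi/2\le\rho\le\pi.\end{cases}
$$

*In particular, $D_1\le P\le\frac\pi2D_1$ on every graph.*

To prove the upper bounds we map a minimizer of (2.2) to the sphere while controlling each term of the cost. By Brouwer's theorem there is no Lipschitz retraction of $\mathcal B$ onto $\mathcal S^m$. For unrestricted data we therefore use a random map. For data in a hemisphere a deterministic map suffices.

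### 3.2 A random retraction

Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^{m+1}$, and set $a=g/\|h\|$. For $(y,t)\in\mathcal S^{m+1}\subset\mathbb R^{m+1}\times\mathbb R$ define

$$
R(y,t)=\frac{y+ta}{\|y+ta\|}\in\mathcal S^m.
$$

For each $(y,t)$ the denominator is almost surely nonzero. Moreover $R(y,0)=y$, so $R$ fixes the equator.

**Theorem 3.2.** *For all $p,q\in\mathcal S^{m+1}$ we have $\mathbb E\,d(R(p),R(q))=d(p,q)$.*

*Proof.* Let $b,b'$ be nonzero vectors in $\mathbb R^k$, $k\ge2$, and let $\xi$ be a nonzero random vector with a rotation-invariant law. Projecting $\xi$ onto a plane containing $b$ and $b'$ shows that

$$
\angle(b,b')=\pi\,\mathbb P\big(\langle\xi,b\rangle\langle\xi,b'\rangle<0\big).\tag{3.1}
$$

We choose $\xi=h/\|h\|$. This vector is uniform on $\mathcal S^m$ and independent of $(g,\|h\|)$, hence independent of $a$. Write $p=(y,t)$ and $q=(y',t')$. Applying (3.1) conditionally on $a$ gives

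$$
\mathbb E\,d(R(p),R(q))=\pi\,\mathbb P\big(\langle h,y+ta\rangle\langle h,y'+t'a\rangle<0\big).
$$

Put $\zeta=\langle h,a\rangle=\langle\xi,g\rangle$. Conditionally on $h$, the variable $\zeta$ is standard normal. Therefore $\hat h=(h,\zeta)$ is a standard Gaussian vector in $\mathbb R^{m+2}$. Since

$$\langle h,y+ta\rangle=\langle\hat h,p\rangle,\qquad\langle h,y'+t'a\rangle=\langle\hat h,q\rangle,$$

a second application of (3.1), now in $\mathbb R^{m+2}$, proves the claim. ∎

The same identity controls the data terms.

**Lemma 3.3.** *Let $\omega\in\mathcal S^m$ and $r\in[0,1]$, and suppose that*

$$
0\le\beta\le\tfrac\pi2r,\qquad\tfrac\pi2-\beta\le2(1-r).\tag{3.2}
$$

*Then $X=R(\sin\beta\,\omega,\cos\beta)$ satisfies $\mathbb Ef_u(X)\le\frac32f_u(r\omega)$.*

*Proof.* The law of $X$ is invariant under the orthogonal maps that fix $\omega$. Thus $\mathbb EX=c\,\omega$, where $c=\mathbb E\cos\alpha$ and $\alpha=d(\omega,X)$. Theorem 3.2 gives $\mathbb E\alpha=\frac\pi2-\beta$.

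We have $1-\cos t\le\frac34t$ on $[0,\pi]$. Indeed, the difference is nonnegative at the endpoints and exceeds $0.05$ at its only interior local minimum, $t=\pi-\arcsin\frac34$. Applying this inequality to $\alpha$ and to $\pi-\alpha$ yields

$$
1-c\le\tfrac34\big(\tfrac\pi2-\beta\big)\le\tfrac32(1-r),\qquad1+c\le\tfrac34\big(\tfrac\pi2+\beta\big)\le\tfrac32(1+r).
$$

Hence $1-cs\le\frac32(1-rs)$ holds for $s=\pm1$, and so for all $s\in[-1,1]$. Take $s=\langle T_u,\omega\rangle$. ∎

**Corollary 3.4** (rounding scheme). *Let $z\in\mathcal B^{\mathcal V}$. Draw one vector $a$ and use it at every vertex to set*

$$
x_u=R\big(\operatorname{Exp}(\tfrac\pi2z_u)\big).\tag{3.3}
$$

*Then $\mathbb EF(x)\le\frac\pi2F_1(z)$, and $x_u=z_u$ whenever $\|z_u\|=1$.*

*Proof.* By Theorem 3.2,

$$\mathbb E\,d(x_u,x_v)=d\big(\operatorname{Exp}(\tfrac\pi2z_u),\operatorname{Exp}(\tfrac\pi2z_v)\big)\le\tfrac\pi2\|z_u-z_v\|.$$

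Lemma 3.3 with $z_u=r\omega$ and $\beta=\frac\pi2r$ gives $\mathbb Ef_u(x_u)\le\frac32f_u(z_u)\le\frac\pi2f_u(z_u)$. Summing proves the bound. If $\|z_u\|=1$, then $x_u=R(z_u,0)=z_u$. ∎

### 3.3 Data in a cap

**Lemma 3.5.** *If the data lie in a cap of radius $\rho\le\pi/2$, then $P\le CD_1$ with $C=\rho/\sin\rho$.*

*Proof.* Write $z=(y,t)\in\mathbb R^m\times\mathbb R$ and center the cap at the pole $(0,1)$. All data then lie in the convex set

$$\mathcal K=\{(y,t)\in\mathcal B:t\ge\cos\rho\}.$$

We first show that (2.2) has a minimizer in $\mathcal K^{\mathcal V}$. Let $\bar z$ be the Euclidean projection of $z\in\mathcal B$ onto $\mathcal K$, and let $T$ be a data point. If $\|\bar z\|=1$, the projection inequality gives

$$\langle T,\bar z-z\rangle\ge\langle\bar z,\bar z-z\rangle\ge0.$$

If $\|\bar z\|<1$, then $\bar z-z$ is a nonnegative multiple of the pole, and again $\langle T,\bar z-z\rangle\ge0$. Since the projection is also nonexpansive, it increases no term of $F_1$.

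For $z=(y,t)\in\mathcal K$ let $r=\|z\|$, and let $\psi\in[0,\rho]$ be the angle between $z$ and the pole, with $\psi=0$ if $z=0$. Define

$$
S(z)=\begin{cases}z/r,&Cr\ge\psi/\sin\psi,\\ \operatorname{Exp}(Cy),&Cr\le\psi/\sin\psi.\end{cases}
$$

Both regions are closed. On their intersection $C\|y\|=\psi$, so the two formulas agree. Each formula has a differential of norm at most $C$ on its region; for the first this follows from $1/r\le C$. Thus the pointwise Lipschitz constant of $S$ is at most $C$ throughout the convex set $\mathcal K$, and

$$
d(S(z),S(z'))\le C\|z-z'\|.\tag{3.4}
$$

Next we show that $f_u(S(z))\le Cf_u(z)$. It suffices to prove

$$
\langle T,Cz-S(z)\rangle\le C-1\tag{3.5}
$$

for each data point $T$. In the first region, $\|Cz-S(z)\|=Cr-1\le C-1$. In the second region, put $\phi=C\|y\|\le\psi\le\rho$. Then

$$Ct=Cr\cos\psi\le\psi\cot\psi\le\phi\cot\phi.$$

The last coordinate of $T$ is nonnegative, so

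$$
\langle T,Cz\rangle\le\langle T,(Cy,\phi\cot\phi)\rangle=\frac{\phi}{\sin\phi}\langle T,S(z)\rangle.
$$

Since $1\le\phi/\sin\phi\le C$, this proves (3.5). Applying $S$ to a minimizer in $\mathcal K^{\mathcal V}$ and summing the bounds completes the proof. ∎

*Proof of Theorem 3.1.* Corollary 3.4 and Lemma 3.5 give the upper bounds for $\gamma_1(\rho)$. We have $\gamma_2(\rho)\le\gamma_1(\rho)$, and both are nondecreasing in $\rho$. It remains to prove $\gamma_2(\rho)\ge\rho/\sin\rho$ for $\rho\le\pi/2$.

Take one edge of weight 1 and pin its ends at the angles $\pm\rho$ on a great circle. By (2.3), $P\to2\rho$. On this circle, a function $\varphi\in\Lambda_2$ is a trigonometric polynomial of degree at most 2, with odd part $b_1\sin t+\frac12b_2\sin2t$. The bounds $|\varphi'(0)|\le1$ and $|\varphi'(\pi)|\le1$ imply $|b_1|+|b_2|\le1$. Therefore

$$
|\varphi(\rho)-\varphi(-\rho)|=2\sin\rho\,|b_1+b_2\cos\rho|\le2\sin\rho,
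$$

and $D_2\le2\sin\rho$. ∎

**Remark 3.6** (relative gaps). The worst relative gap $1-D_1/P$ over all graphs is $1-2/\pi\approx0.3634$. This is the value computed in [1, Appendix F] for two antipodal points. Chromaticity data lie in the positive octant of $\mathcal S^2$, hence in a cap of radius $\arccos(1/\sqrt3)$. For such data Lemma 3.5 gives a deterministic rounding with $F(x)\le1.171\,D_1$.

**Remark 3.7** (other data terms). Since (3.3) fixes the sphere, the factor $\pi/2$ persists under hard constraints $x_u=T_u$. It therefore covers data terms $d(x_u,T_u)$, modeled as edges to constrained vertices. It fails for arbitrary nonnegative data terms: in the example of [1, Appendix A] the ratio tends to 2.

## 4 Rounding by normalization

In [1, Section 5.1] a feasible point is obtained by setting $x_u=z_u/\|z_u\|$. On $\{\|z\|\ge\varepsilon\}$ this map has a Lipschitz constant of order $1/\varepsilon$. At a minimizer of (2.2) its actual loss is much smaller.

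**Theorem 4.1.** *Let $z$ minimize (2.2), suppose that $\varepsilon=\min_u\|z_u\|>0$, and set $x_u=z_u/\|z_u\|$. Then*

$$
F(x)\le\frac\pi2\sqrt{1+\log(1/\varepsilon)}\;D_1.
$$

The proof tests optimality with radial variations, as in the monotonicity formula for stationary varifolds [15].

*Proof.* Put $r_u=\|z_u\|$ and $L=\log(1/\varepsilon)$. Edges with $z_u=z_v$ contribute to neither $F_1(z)$ nor $F(x)$, and we omit them from all sums. For the remaining edges $e=(u,v)$ write

$$
\ell_e=\|z_u-z_v\|,\qquad\sigma_e=r_u+r_v,\qquad c_e=1-\langle x_u,x_v\rangle.
$$

Then $\ell_e^2=(r_u-r_v)^2+2r_ur_vc_e$. Define

$$
Q=\sum_uf_u(x_u),\qquad A=\sum_ew_e\frac{\sigma_ec_e}{\ell_e}.
$$

Let $\chi:(0,1]\to\mathbb R$ satisfy $\chi(1)=0$, and put $\chi_u=\chi(r_u)$. The variation $z_u+t\chi_ux_u$ is feasible for small $|t|$ and keeps equal points equal. Thus $F_1$ is differentiable along it at $t=0$, and its derivative vanishes:

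$$
\sum_e\frac{w_e}{\ell_e}\Big[(r_u-r_v)(\chi_u-\chi_v)+c_e(r_u\chi_v+r_v\chi_u)\Big]=\sum_u\lambda_u\chi_u\langle T_u,x_u\rangle.\tag{4.1}
$$

First take $\chi(r)=r-1$. The bracket equals $\ell_e^2-\sigma_ec_e$, and the right-hand side equals $Q-\sum_uf_u(z_u)$. Hence

$$
A+Q=D_1.\tag{4.2}
$$

Next take $\chi(r)=\log r$. Using $0\le-\chi_u\le L$ and $-\lambda_u\langle T_u,x_u\rangle\le f_u(x_u)$, we obtain

$$
\sum_e\frac{w_e}{\ell_e}(r_u-r_v)\log\frac{r_u}{r_v}\le LA+LQ=LD_1.\tag{4.3}
$$

The logarithmic mean is at most the arithmetic mean, so

$$\frac{(r_u-r_v)^2}{\sigma_e}\le\frac12(r_u-r_v)\log\frac{r_u}{r_v}.$$

Also $2r_ur_v\le\sigma_e^2/2$. Together with (4.3), these inequalities give

$$
\sum_ew_e\frac{\ell_e}{\sigma_e}=\sum_e\frac{w_e}{\ell_e}\cdot\frac{(r_u-r_v)^2+2r_ur_vc_e}{\sigma_e}\le\frac{LD_1+A}{2}.
$$

Since $d(x_u,x_v)^2\le\frac{\pi^2}2c_e$, the Cauchy–Schwarz inequality yields

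$$
\sum_ew_e\,d(x_u,x_v)\le\Big(\frac{\pi^2}2A\Big)^{1/2}\Big(\sum_ew_e\frac{\ell_e}{\sigma_e}\Big)^{1/2}\le\frac\pi2H(A),
$$

where $H(t)=\sqrt{t^2+LD_1t}$. We have $H'\ge1$ on $(0,\infty)$. By (4.2),

$$F(x)\le Q+\tfrac\pi2H(A)\le\tfrac\pi2H(A+Q)=\tfrac\pi2\sqrt{1+L}\;D_1.\qquad∎$$

The dependence on $\varepsilon$ is optimal up to a constant, even if $F(x)$ is compared with $P$ instead of $D_1$.

**Theorem 4.2.** *For all integers $m,K\ge1$ there is an instance of (P) with $P>0$, on a planar graph of maximum degree 4, with the following properties. Problem (2.2) has a unique minimizer $z$, it satisfies $\min_u\|z_u\|=2^{-K}$, and its normalization $x$ has cost*

$$F(x)\ge\tfrac15\sqrt K\;P.$$

The construction is given in Appendix A.

## 5 Higher degrees

By Theorem 3.1, quadratic multipliers do not improve the worst case. Cubic multipliers do, uniformly in the graph and the dimension.

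**Theorem 5.1.** *For every $m\ge1$ and $3\le n\le\infty$,*

$$\frac{12}{11}\le\gamma_n\le1.55<\frac\pi2.$$

For the upper bound we keep the retraction $R$, but let the point of $\mathcal S^{m+1}$ depend on moments up to degree 3.

**Lemma 5.2.** *Write $z(\mu)=r\omega$ with $r\ge0$ and $\omega\in\mathcal S^m$. There is a function $\beta=\beta(\mu)$ satisfying (3.2) such that $\Phi(\mu)=(\sin\beta\,\omega,\cos\beta)$ obeys*

$$d(\Phi(\mu),\Phi(\nu))\le1.55\,\mathrm{OT}_3(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal P.$$

If $r=0$, then (3.2) forces $\beta=0$, so the choice of $\omega$ is irrelevant. The lemma is proved in Appendix B.

For the lower bound we use the following theorem of Karger, Klein, Stein, Thorup and Young [16], found independently by Cunningham and Tang. For every $\gamma<12/11$ there are a weighted graph with three terminals and probability vectors $p_u\in\mathbb R^3$, equal to the three standard basis vectors at the terminals, such that

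$$W=\sum_{e=(u,v)}\tfrac12w_e\|p_u-p_v\|_1>0$$

and every partition of the vertices into three parts that separates the terminals cuts weight at least $\gamma W$.

*Proof of Theorem 5.1.* Let $\mu$ minimize (2.1) for $n=3$, and set $x_u=R(\Phi(\mu_u))$. Theorem 3.2 and Lemmas 3.3 and 5.2 give

$$P\le\mathbb EF(x)\le1.55\,D_3\le1.55\,D_n.$$

Conversely, take the graph above and pin its terminals at three equally spaced points $T_1,T_2,T_3$ of a great circle. The measures $\mu_u=\sum_ip_{u,i}\delta_{T_i}$ show that $D_n\le D_\infty\le\frac{2\pi}3W$.

Let $x$ attain the minimum in (2.3). Apply Theorem 3.2 independently $m-1$ times to retract $x$ onto the great circle. This fixes the terminals and preserves the expected cost. Now cut the circle at a uniformly rotated triple of equally spaced points. Almost surely each of the three arcs contains exactly one terminal. Two points at distance $t$ are separated with probability at most $3t/(2\pi)$. Every resulting partition cuts weight at least $\gamma W$, so

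$$\gamma W\le\frac3{2\pi}\sum_ew_e\,d(x_u,x_v).$$

By (2.3) we conclude that $\gamma_n\ge\gamma$. Finally let $\gamma\to12/11$. ∎

## 6 Conclusion

For sphere-valued TV denoising and inpainting, the degree 1 relaxation is within a factor $\pi/2$ of the global optimum on every graph and in every dimension. A single edge shows that this is sharp. One random vector, shared by all pixels, rounds a relaxed solution with the same guarantee in expectation, whereas normalization can lose an unbounded factor. The exact values of $\gamma_n$ for $3\le n\le\infty$ remain open, and we have not optimized the constant $1.55$.

## A A counterexample to a constant-factor guarantee for normalization

We construct a network of concentric zigzags in equilibrium. Their Euclidean lengths decay geometrically, but after normalization each of them winds once around the circle.

*Proof of Theorem 4.2.* Identify a two-dimensional subspace of $\mathbb R^{m+1}$ with $\mathbb C$. Let

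$$
N=\lceil4\sqrt K\rceil,\qquad\theta=\frac\pi N,\qquad\ell=\Big|1-\tfrac12e^{i\theta}\Big|,\qquad\tau=\frac{2\cos\theta-1}{2-\cos\theta}\in(0,1).
$$

The vertices are the pairs $(k,j)$ with $0\le k\le K$ and $j\in\mathbb Z/N\mathbb Z$. The candidate minimizer is

$$z_{k,j}=2^{-k}e^{i(2j+k)\theta}.$$

For $k<K$, join $(k,j)$ to $(k+1,j)$ and to $(k+1,j-1)$ with weight $\tau^k$. In the innermost layer, join $(K,j)$ to $(K,j+1)$ with weight

$$w_*=\tau^{K-1}\,\frac{2\cos\theta-1}{2\ell\sin\theta}.$$

This is a diagonal grid on a cylinder, closed off by a cycle, so it is planar with maximum degree 4. On layer 0 set $T_u=z_u$ and $\lambda_u=3$. Elsewhere set $\lambda_u=0$.

*Optimality.* Let $x_u=z_u/\|z_u\|$. The unit vectors from $z_u$ to its two inner neighbors, its two outer neighbors and its two cycle neighbors, where these exist, sum respectively to

$$
-\frac{2-\cos\theta}{\ell}\,x_u,\qquad\frac{2\cos\theta-1}{\ell}\,x_u,\qquad-2\sin\theta\;x_u.
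$$

By the choice of $\tau$ and $w_*$, the weighted sum of these vectors vanishes at every vertex outside layer 0. On layer 0 it equals $-cT_u$, where $c=(2-\cos\theta)/\ell\in(0,2]$.

Put $n_e=(z_u-z_v)/\|z_u-z_v\|$. For any $z'\in\mathcal B^{\mathcal V}$ we obtain

$$
\begin{aligned}
F_1(z')&\ge\sum_uf_u(z'_u)+\sum_ew_e\langle n_e,z'_u-z'_v\rangle\\
&=\sum_{u\text{ in layer }0}\Big[c+(3-c)\big(1-\langle T_u,z'_u\rangle\big)\Big]\ge Nc.
\end{aligned}
$$

Equality holds at $z'=z$. Hence $0<D_1=Nc\le2N$.

*Uniqueness.* Equality forces $z'=z$ on layer 0, and it forces each $z'_u-z'_v$ to be a multiple of $n_e$. Every vertex outside layer 0 is joined to the preceding layer by two edges with nonparallel directions. Induction on the layers gives $z'=z$.

*Cost of normalization.* We have

$$1-\tau=\frac{3(1-\cos\theta)}{2-\cos\theta}\le\frac32\theta^2\le\frac{3\pi^2}{32K}\le\frac1K,$$

and therefore $\tau^k\ge1-k/K$. Each of the $2N$ edges between layers $k$ and $k+1$ has geodesic length $\theta$ after normalization. Thus

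$$F(x)\ge2N\theta\sum_{k=0}^{K-1}\tau^k\ge\pi K.$$

Theorem 3.1 gives $P\le\frac\pi2D_1\le\pi N\le5\pi\sqrt K$, which proves the claim. ∎

## B Proof of Lemma 5.2

*Proof.* Let $C=1.55$ and $\kappa=\frac\pi2-C$, so that $0<\kappa<\frac1{48}$. Consider the cubic

$$
p(t)=\tfrac3{10}(4-3t-t^3)=\tfrac3{10}(1-t)(4+t+t^2).
$$

On $[-1,1]$ it satisfies $\frac98(1-t)\le p(t)\le\frac95(1-t)$ and

$$
|p'(t)|\sqrt{1-t^2}=\tfrac9{10}(1+t^2)\sqrt{1-t^2}\le\tfrac65\sqrt{\tfrac23}<1.
$$

Hence $p(\langle x,\cdot\rangle)\in\Lambda_3$ for every $x\in\mathcal S^m$. Define

$$
s(\mu)=\max\Big\{0,\ 1-\frac89\min_{x\in\mathcal S^m}\int p(\langle x,y\rangle)\,\mathrm d\mu(y)\Big\}.
$$

This function is $\frac89$-Lipschitz with respect to $\mathrm{OT}_3$. Since $\min_x(1-\langle x,z(\mu)\rangle)=1-r$, the bounds on $p$ give

$$
0\le s\le r,\qquad1-s\le\tfrac85(1-r).\tag{B.1}
$$

We set

$$\beta=Cr+\kappa\,(9s^3-8r^3).$$

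*Verification of (3.2).* Since $C>8\kappa$ and $0\le s\le r$,

$$
0\le\beta\le Cr+\kappa r^3\le\tfrac\pi2r.\tag{B.2}
$$

By (B.1), $1-s^3=(1-s)(1+s+s^2)\le\frac85(1-r^3)$. Using $1-r^3\le3(1-r)$, we obtain

$$
\tfrac\pi2-\beta=C(1-r)+\kappa\big[9(1-s^3)-8(1-r^3)\big]\le\big(C+\tfrac{96}5\kappa\big)(1-r)\le2(1-r).
$$

*A bound on $\sin\beta$.* For $0\le t\le\pi/2$ we have $t^2\le\frac52$, so Taylor's formula gives

$$\sin^2t\le t^2-\tfrac13t^4+\tfrac2{45}t^6\le t^2-\tfrac29t^4.$$

Take $t=Cr+\kappa r^3$. Then $t\ge Cr$ and $t^2\le C^2r^2+(\frac{\pi^2}4-C^2)r^4$. Put $b=24\kappa<\frac12$, and note that

$$\tfrac29C^4-\big(\tfrac{\pi^2}4-C^2\big)>1.2>Cb.$$

With (B.2), this yields

$$
\sin^2\beta\le Cr^2(C-br^2).\tag{B.3}
$$

*Lipschitz bound.* Let $\delta=\mathrm{OT}_3(\mu,\nu)$ and consider the segment $\mu_t=(1-t)\mu+t\nu$, $t\in[0,1]$. Along it, $z=z(\mu_t)$ is affine with $\|\dot z\|=\mathrm{OT}_1(\mu,\nu)\le\delta$, and $s$ is Lipschitz with $|\dot s|\le\frac89\delta$ almost everywhere.

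If $z$ vanishes identically, then $\Phi(\mu_t)$ is constant. Otherwise $z$ vanishes for at most one value of $t$. The curve $\Phi(\mu_t)$ is continuous there by (B.2), and it is locally Lipschitz elsewhere. It therefore suffices to bound its speed almost everywhere.

From $s\le r$ we get

$$|\dot\beta|\le(C-br^2)|\dot r|+br^2\delta.$$

The two coefficients are nonnegative and sum to $C$. By the Cauchy–Schwarz inequality,

$$\dot\beta^2\le C(C-br^2)\,\dot r^2+Cbr^2\delta^2.$$

Combining this with (B.3) gives

$$
\Big\|\frac{\mathrm d}{\mathrm dt}\Phi(\mu_t)\Big\|^2=\dot\beta^2+\frac{\sin^2\beta}{r^2}\big(\|\dot z\|^2-\dot r^2\big)\le C(C-br^2)\|\dot z\|^2+Cbr^2\delta^2\le C^2\delta^2.
$$

The curve thus has length at most $C\delta$, so $d(\Phi(\mu),\Phi(\nu))\le1.55\,\mathrm{OT}_3(\mu,\nu)$. ∎
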